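\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\title{Exact Penalization of Nonconvex Pointwise Constraints:\\
The Critical Exponent for the Dirichlet Integral Is Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study linear penalty functions for the minimization of the Dirichlet integral, plus a Lipschitz lower order term,
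over maps with values in a prox-regular set $K$. Error bounds fail for such problems, and their solutions can be
discontinuous. We prove that in every dimension $n \ge 3$ the $L^p$ norm of the distance to $K$ is an exact penalty
term for all these problems if and only if $p > 3$. The weakest rearrangement invariant norm with this property is the
Lorentz norm $L^{3,1}$. For an individual problem, the $L^1$ penalty function is exact if and only if all globally
optimal solutions are continuous. The main tool is a sharp estimate of approximate Lagrange multipliers, which we
derive from an entropy identity for the heat equation.
\end{abstract}

\section{Introduction}

Exact penalty functions were introduced by Eremin \cite{Eremin} and Zangwill \cite{Zangwill}, and in finite dimensions
they are well understood (see \cite{Burke, Unifying}). A local error bound gives exactness near a solution, and the
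localization principle of Dolgopolik \cite{Unifying} turns local exactness into global exactness. In infinite
dimensions this principle fails in general, and the usual sufficient conditions require a nonlocal error bound or the
Palais--Smale condition \cite{Unifying, Zaslavski}. The principle has recently been recovered for well-posed problems
\cite{WellPosed}, but local exactness must still be verified.

The difficulty is especially clear for pointwise state constraints. The natural penalty term is the $L^p$ norm of the
constraint violation. It gives no control of derivatives, so it admits no error bound in a space on which the objective
function is Lipschitz. For convex problems one can use Lagrange multipliers instead; see \cite{OCP2}, and \cite{Tran}
for the obstacle problem. For nonconvex optimal control problems, exactness with finite $p$ was obtained in \cite{OCP2}
for costs that do not depend on the control explicitly, which leaves out the basic functionals of the calculus of
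variations.

Our purpose is to settle this question for the model nonconvex variational problem, in any number of independent
variables. Let $D \subset \R^n$, $n \ge 2$, be a bounded open set with smooth boundary. Let $K \subset \R^m$ be a closed
set of \textit{positive reach}, also called a uniformly prox-regular set. This means that for some $R > 0$ every $y$
with $d(y) := \dist(y, K) < R$ has a unique nearest point in $K$. Closed convex sets, compact $C^2$ submanifolds and
complements of smooth bounded open obstacles are of this kind. Let $g \in C^2(\partial D; \R^m)$ take values in $K$, and
put $A = \{ u \in H^1(D; \R^m) \mid u = g \text{ on } \partial D \}$. We consider the problem
$$
  \min f(u) = E(u) + J(u) \quad \text{subject to} \quad u(x) \in K \text{ a.e.}, \quad u \in A. \eqno (\mathcal{P})
$$
Here $E(u) = \frac12 \int_D |\nabla u|^2$, and $J$ is any functional, possibly nonsmooth and nonlocal, such that
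$$
  |J(u) - J(v)| \le L \| u - v \|_1 \quad \forall u, v \in A.
$$
We write $\| \cdot \|_p$ for the norm of $L^p(D)$, and $|S|$ for the Lebesgue measure of a set $S$. The feasible set
$\Omega$ is assumed to be nonempty, and $f^*$ is the optimal value. If $K$ is a manifold and $J = 0$, the solutions of
$(\mathcal{P})$ are the minimizing harmonic maps, which can be discontinuous when $n \ge 3$.

A \textit{penalty term} is a function $\varphi \colon A \to [0, +\infty]$ vanishing precisely on $\Omega$. The penalty
function $F_\lambda = f + \lambda \varphi$ is \textit{exact} if $F_\lambda \ge f^*$ on $A$ for some $\lambda \ge 0$. For
all larger $\lambda$ its global minimizers on $A$ are then precisely the globally optimal solutions of $(\mathcal{P})$.
It is \textit{exact at} $u^* \in \Omega$ if $u^*$ is a local minimizer of some $F_\lambda$ on $A$ in the $H^1$ norm. Put
$$
  \mu_u(t) = \big| \{ x \in D \mid d(u(x)) > t \} \big|, \qquad \varphi_0(u) = \int_0^1 \mu_u(t)^{1/3} \, dt.
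$$
Thus $\varphi_0(u)$ is the norm of $\min\{ d(u), 1 \}$ in the Lorentz space $L^{3,1}$, where
$\| \psi \|_{3,1} = \int_0^\infty |\{ |\psi| > t \}|^{1/3} dt$. Our main result (Theorem~\ref{ThMain}) is that for every
$n \ge 3$
$$
  f(u) + \lambda \varphi_0(u) \ge f^* \quad \forall u \in A,
$$
with $\lambda$ depending only on $D$, $K$, $g$ and $L$. No uniqueness, regularity or second order condition is imposed
on the solutions. In particular, $f + \lambda \| d(u) \|_p$ is exact for every $p > 3$, whatever the dimension. We also
show that neither the exponent nor the Lorentz norm can be improved (Theorem~\ref{ThOptimal}), and that discontinuous
solutions are the only obstruction to the exactness of the $L^1$ penalty function (Theorem~\ref{ThL1}).

The closest earlier results belong to regularity theory. Minimizing harmonic maps are smooth outside a set of
codimension three \cite{SU1}, and Naber and Valtorta \cite{NV} proved that their gradients are locally in weak $L^3$.
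The Lagrange multiplier is therefore locally in weak $L^{3/2}$, the dual of $L^{3,1}$. For a nonconvex problem, however,
this is only a first order necessary condition for exactness. For the Landau--de Gennes potential in dimension three,
Fu, Wang and Wang \cite{FWW} obtained a uniform weak $L^3$ bound and the sharp decay rate of the potential energy. We
need such estimates in all dimensions, up to the boundary, and uniformly over a large class of potentials, because the
potential will be tailored to the infeasible map being tested.

Section~\ref{SectReg} contains local estimates for minimizers of smooth penalty functions. In Section~\ref{SectGlobal} we
convert them into a bound on approximate Lagrange multipliers and prove the main theorem. Necessary conditions are the
subject of Section~\ref{SectNec}.

To our knowledge, Theorems~\ref{ThMain}, \ref{ThOptimal} and \ref{ThL1} are new even when $K$ is a sphere.
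Section~\ref{SectReg} adapts classical techniques, which are credited where they are used. The Reifenberg-type theorem
and the covering argument of \cite{NV} are not needed here; Lemma~\ref{LemEntropy} takes their place.

\section{Minimizers of Smooth Penalty Functions}
\label{SectReg}

This section introduces a family of smooth, inexact penalty terms and estimates the corresponding minimizers uniformly
over the family. Throughout, $C$ and $c$ are positive constants that may change from line to line. Unless stated
otherwise, they and the named constants $r_0, \varepsilon, \eta, \gamma$ depend only on $D$, $K$, $g$ and $L$. The open
ball is denoted by $B(x, r)$, and $B_r = B(0, r)$. Matrices carry the Frobenius norm.

\subsection{Weights and Potentials}

Multiplying all maps by a constant $a \ge 1$, and $f$ by $a^2$, gives a problem of the same form and changes $\varphi_0$
by a factor between $1$ and $a$. We may therefore assume that $K$ has reach at least $8$. Let $\pi$ be the nearest point
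map, and put $N(y) = (y - \pi(y)) / d(y)$. By \cite[Theorem~4.8]{Federer}, $\pi$ is $2$-Lipschitz on $\{ d \le 4 \}$, the
function $d$ is $C^1$ on $\{ 0 < d < 8 \}$ with gradient $N$, and $N(y) \cdot (z - \pi(y)) \le |z - \pi(y)|^2 / 16$ for
$z \in K$. Writing $y = \pi + dN$ and $y' = \pi' + d'N'$, we get for $0 < d, d' \le 4$
\begin{equation} \label{Hypo}
  (N - N') \cdot (y - y') = (N - N') \cdot (\pi - \pi') + (d + d')(1 - N \cdot N') \ge - |y - y'|^2.
\end{equation}

\begin{definition}
A \textit{weight} is a continuous nondecreasing function $w \colon [0, \infty) \to [0, \infty)$ with $w(0) = 0$ that is
constant on $[1, \infty)$. Its \textit{potential} is
$$
  V(y) = \int_0^{d(y)} w(t) \chi(t) \, dt, \qquad \chi(t) = \min\{ 1, (4 - t)^+ \}.
$$
A \textit{$w$-minimizer} is a global minimizer of $f(u) + \int_D V(u)$ on $A$.
\end{definition}

The potential is $C^1$, it is a nondecreasing function of $d$, and $|\nabla V| \le w(d)$. Moreover, $V \ge w(1)/2$ on
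$\{ d \ge 3/2 \}$, and $V \ge w(1)$ on $\{ d \ge 2 \}$.

The function $f$ is coercive and sequentially weakly lower semicontinuous on $A$. Hence $w$-minimizers and globally
optimal solutions of $(\mathcal{P})$ exist. For the same reason, and by Rellich's theorem, we have the following
property.
\begin{itemize}
\item[(C)] If $u_k \in A$, $f(u_k) \le f^*$ and $d(u_k) \to 0$ in measure, then $f(u_k) \to f^*$, and a subsequence
converges in $L^2$ to a globally optimal solution of $(\mathcal{P})$.
\end{itemize}

In the rest of the section $u$ is a $w$-minimizer, and $e(u) = \frac12 |\nabla u|^2 + V(u)$. Comparison with a fixed
feasible map and Poincar\'e's inequality give
\begin{equation} \label{Energy}
  \int_D e(u) \le C.
\end{equation}
Comparison with $u + s \psi$, $\psi \in C_c^\infty(D; \R^m)$, shows that the first variation of $\int_D e(u)$ is bounded
by $L \| \psi \|_1$. Thus
\begin{equation} \label{EL}
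  \Delta u = \nabla V(u) + b, \qquad \| b \|_\infty \le L,
\end{equation}
and $w(d(u))$ bounds the approximate Lagrange multiplier $\nabla V(u)$. By the $L^q$ theory of the Laplacian
\cite[Chapter~9]{GT}, $u \in W^{2,q}(D)$ for all $q < \infty$, so $u \in C^1(\overline D)$.

Extend the outer unit normal of $\partial D$ to a smooth, compactly supported field $\nu$ on $\R^n$ with $|\nu| \le 1$.
Fix a small $r_0 \in (0, 1)$, and let $D' = \{ \dist(\cdot, D) < r_0 \}$. We extend all maps in $A$ to $D'$ by setting
$u(z + t \nu(z)) = g(z)$ for $z \in \partial D$ and $0 \le t < r_0$. Outside $\overline D$ we then have
$|\nabla u| \le C$ and $V(u) = 0$. At a point of $\partial D$ the value of $\nabla u$ is the limit from $D$.

\subsection{The Monotonicity Formula}

For $x \in \overline D$ and $0 < r \le r_0$ put
$$
  \theta(x, r) = r^{2 - n} \int_{B(x, r)} e(u), \quad
  \omega(x, r) = r^{-n} \int_{B(x, r)} \big( |\nabla u(z) (z - x)|^2 + r^2 V(u(z)) \big) dz.
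$$
The next lemma is a version of the usual monotonicity formula (cf.~\cite{SU1, ChenStruwe, CLR}).

\begin{lemma} \label{LemMon}
For all $x \in \overline D$ and $0 < s \le r \le r_0$ one has $\theta(x, r) \le C$ and
$\theta(x, s) \le C (\theta(x, r) + r)$. Furthermore,
$$
  \int_{D'} \frac{|\nabla u(z)(z - x)|^2}{|z - x|^n} \, dz \le C, \qquad \int_0^{r_0} \omega(x, r) \frac{dr}{r} \le C.
$$
\end{lemma}

\begin{proof}
Let $x = 0$. The exterior ball condition gives $z \cdot \nu(z) \ge - C |z|^2$ on $\partial D$. Hence, for a large
constant $C_1$, the field $\xi(z) = z + C_1 |z|^2 \nu(z)$ satisfies $\xi \cdot \nu \ge |z|^2$ on $\partial D$. By
\eqref{EL}, the tensor $T_{ij} = e(u) \delta_{ij} - \partial_i u \cdot \partial_j u$ satisfies
$\sum_i \partial_i T_{ij} = - b \cdot \partial_j u$. Put $D_r = D \cap B_r$ and $S_r = D \cap \partial B_r$. For a.e. $r$
the divergence theorem yields
$$
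  \int_{D_r} (T : \nabla \xi - b \cdot \nabla u \, \xi)
  = \int_{S_r} T \xi \cdot \frac{z}{r} + \int_{\partial D \cap B_r} T \xi \cdot \nu .
$$
In $D_r$ we have $T : \nabla \xi \ge (n - 2 - Cr) e(u) + 2 V(u)$ and $|b \cdot \nabla u \, \xi| \le C r (e(u) + 1)$. On
$S_r$ we have $T \xi \cdot z / r \le r (1 + Cr) e(u) - r |\partial_r u|^2$. On $\partial D$ the potential vanishes and
the tangential derivatives of $u$ are those of $g$, so
$$
  T \xi \cdot \nu \le C - \tfrac12 |z|^2 |\partial_\nu u|^2 + C |z| |\partial_\nu u| \le C.
$$
Insert these bounds and divide by $(1 + Cr) r^{n - 1}$, where $Cr \le 1$ since $r_0$ is small. For
$\vartheta(r) = r^{2 - n} \int_{D_r} e(u)$ this gives
$$
  \vartheta'(r) + C (\vartheta(r) + 1) \ge q(r) :=
  r^{1 - n} \int_{D_r} V(u) + \frac{r^{2 - n}}{2} \int_{S_r} |\partial_r u|^2 .
$$
Therefore $(\exp(Cr) (\vartheta + 1))' \ge q \ge 0$. It follows that $\vartheta(s) \le C (\vartheta(r) + r)$, and by
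\eqref{Energy} that $\vartheta \le C$ and $\int_0^{r_0} q \le C$. By Fubini's theorem and \eqref{Energy}, all the
assertions hold with the integrals restricted to $D$. The set $D' \setminus D$ contributes at most $C r^2$ to
$\theta(x, r)$ and $\omega(x, r)$, and at most $C$ to the integral over $D'$.
\end{proof}

\subsection{Pointwise Bounds on Approximate Multipliers}

We give two criteria for a bound on
$$
  \Lambda_u(x) = |\nabla u(x)|^2 + w(d(u(x))), \quad x \in \overline D.
$$
The first one combines Schoen's point selection argument \cite{Schoen} with the barrier from Caffarelli's nondegeneracy
lemma for the obstacle problem \cite{Caffarelli}. The barrier makes the constants independent of $w$.

\begin{lemma} \label{LemEps}
There is $\varepsilon \in (0, r_0]$ such that $\Lambda_u(x) \le C r^{-2}$ whenever $x \in \overline D$,
$0 < r \le \varepsilon$ and $\theta(x, r) \le \varepsilon$.
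\end{lemma}

\begin{proof}
Step 1. Suppose that $y \in \overline D$, $s \le r_0$, $\theta(y, s) \le 1$, and $|\nabla u| \le 1/s$ in
$D \cap B(y, s)$. We claim that
\begin{equation} \label{MultBound}
  w(d(u(z))) \le C s^{-2} \quad \forall z \in B(y, s/2).
\end{equation}
The function $\delta = d(u)$ vanishes outside $D$, so it is $(1/s)$-Lipschitz in $B(y, s)$. Thus
$|\delta - \delta(z)| \le 1/2$ in $B(z, s/2)$. If $\delta(z) \ge 2$, then $V(u) \ge w(1)/2$ in $B(z, s/2)$, and
\eqref{MultBound} follows from $\theta(y, s) \le 1$. The case $\delta(z) = 0$ is trivial.

Let $0 < t < \delta(z) < 2$, and put $O = B(z, s/2) \cap \{ \delta > t \} \subset D$. In $O$ we have $\chi(\delta) = 1$,
and $N(u)$ is locally Lipschitz. Using \eqref{EL}, and applying \eqref{Hypo} to difference quotients, we get a.e. in $O$
$$
  \Delta \delta = N(u) \cdot \Delta u + \sum_i \partial_i (N(u)) \cdot \partial_i u \ge w(t) - L - s^{-2} =: \kappa.
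$$
If $\kappa > 0$, the subharmonic function $\delta - \kappa |\cdot - z|^2 / (2n)$ is at least $\delta(z)$ at some point
$z' \in \partial O$. Then $\delta(z') > t$, so $|z' - z| = s/2$, and hence $\kappa s^2 / (8n) \le 1/2$. In all cases
$w(t) \le C s^{-2}$. Letting $t \to \delta(z)$ proves the claim.

Step 2. Let $y$ maximize $(r/2 - |y - x|) |\nabla u(y)|$ over $\overline D \cap \overline{B(x, r/2)}$, and suppose that
the maximum exceeds $1$. Put $s = 1 / (2 |\nabla u(y)|)$. Then $s < \frac12 (r/2 - |y - x|)$, so by maximality
$|\nabla u| \le 1/s$ in $D \cap B(y, s)$. By Lemma~\ref{LemMon},
$$
  \theta(y, s) \le C (\theta(y, r/2) + r) \le C \varepsilon.
$$
For small $\varepsilon$, Step 1 and \eqref{EL} give $|\Delta u| \le C s^{-2}$ in $D \cap B(y, s/2)$. Also
$|u - u(y)| \le C$ there. The rescaled interior and boundary $W^{2, 2n}$ estimates \cite[Theorems 9.11 and 9.13]{GT}
bound the $C^{1/2}$ seminorm of $\nabla u$ in $D \cap B(y, s/4)$ by $C s^{-3/2}$. Consequently $|\nabla u| \ge 1/(4s)$ in
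$D \cap B(y, cs)$, and $\theta(y, s) \ge c$. This is impossible for small $\varepsilon$.

So the maximum is at most $1$, and $|\nabla u| \le 4/r$ in $D \cap B(x, r/4)$. Step 1 with $y = x$ and $s = r/4$
finishes the proof.
\end{proof}

The second criterion asks only that $u$ be close to a constant in $L^2$. Its proof adapts the skeleton constructions of
Schoen and Uhlenbeck \cite{SU1} and Luckhaus \cite{Luckhaus}.

\begin{lemma} \label{LemComp}
There is $\eta \in (0, \varepsilon]$ such that $\Lambda_u(x) \le C r^{-2}$ whenever $x \in \overline D$,
$0 < r \le \eta$, and some $a \in \R^m$ satisfies
$$
  d(a) \le 2, \qquad r^2 V(a) \le \eta, \qquad r^{-n} \int_{B(x, r)} |u - a|^2 \le \eta.
$$
\end{lemma}

\begin{proof}
Let $R = 8 \sqrt n$. Change variables so that $B(x, r)$ becomes $B_R$, multiply $V$ by $(r/R)^2$, and keep the notation
$u, V, e, D, \nu$. By Lemma~\ref{LemEps} it suffices to prove that $\int_{B_1} e(u) \le \varepsilon$. We have
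$|\nabla \nu| \le C$, $V(a) \le \eta$, and
\begin{equation} \label{Rescaled}
  \int_{B_R} e(u) \le C, \qquad \int_{B_R \setminus D} e(u) + \int_{B_R} |u - a|^2 \le C \eta.
\end{equation}
If $\tilde u \in u + H^1_0(B_R; \R^m)$ has the same trace as $u$ on $\partial D \cap B_R$, then the minimality of $u$ and
\eqref{Rescaled} give
\begin{equation} \label{Minimality}
  \int_{B_R} e(u) \le \int_{B_R} e(\tilde u) + C \eta \big( 1 + \| \tilde u - u \|_{L^1(B_R)} \big).
\end{equation}
We will first choose a small $h$ with $1/h \in \mathbb{N}$, and then $\eta \le h$. The constants below depend on neither.

Step 1 (choice of a grid). For $\tau \in [0, h)^n$ let $\Gamma_j$ be the union of the $j$-dimensional faces of the
cubical grid with vertices $\tau + h \mathbb{Z}^n$. Write
$[\psi]_Z = \sum_{j = 0}^{n - 1} h^{n - j} \int_{\Gamma_j \cap Z} \psi \, d\mathcal{H}^j$, and take
$$
  \psi = e(u) + \eta^{-1} \big( e(u) \mathbf{1}_{B_R \setminus D} + |u - a|^2 \big),
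$$
with $\psi = +\infty$ where $u$ is not differentiable. By Fubini's theorem, the mean of $[\psi]_{B_R}$ over $\tau$ is at
most $2^n \int_{B_R} \psi \le C$. Fix $\tau$ with $[\psi]_{B_R} \le C$. On each edge contained in $B_R$, the
one-dimensional Sobolev inequality gives $\sup |u - a|^2 \le C h^{-n} \eta^{1/2}$. We take $\eta$ so small that
$|u - a| \le h^2$ on all these edges.

There are $1/h$ cubes $\tau + [-lh, lh]^n$ with $l \in \mathbb{N}$ and $2 \le lh < 3$, and their boundaries are disjoint.
One of them, $Q$, therefore satisfies $[\psi]_{\partial Q} \le Ch$. Note that $B_1 \subset Q \subset B_{3 \sqrt n}$. Let
$U$ be the union of the closed grid cubes in $Q$ that meet $D$. Then $Q \cap D \subset U$, and $\partial U$ is a union
of faces contained in $\partial Q \cup (B_R \setminus D)$. Hence
\begin{equation} \label{BoundaryU}
  [e(u)]_{\partial U} \le Ch + C \eta \le Ch.
\end{equation}

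Step 2 (filling in $U$). For $t \ge 0$ and $d(y) \le 4$ put $P(t, y) = \pi(y) + \Pi_t (y - \pi(y))$, where $\Pi_t$ is the
projection onto the closed ball of radius $t$ about the origin. The map $P$ is Lipschitz, $d(P(t, y)) \le t$, and
$P(\widehat y) = y$ for $\widehat y = (d(y), y)$.

Set $v = u$ on $\partial U$ and outside $U$, and $v = a$ at the remaining vertices. We define $v$ on the remaining faces
$F$ of $U$ by induction on their dimension $j$. If $o$ is the centre of $F$, $z \in \partial F$ and $0 < s \le 1$, put
$$
  v(o + s(z - o)) = \begin{cases}
    P\big( (1 - s) \widehat a + s \widehat{v(z)} \big), & j = 1, 2, \\
    v(z), & j \ge 3.
  \end{cases}
$$
For $j = 1, 2$ we obtain successively $|v - a| \le C h^2 \le 1$ on $F$, so the definition makes sense. Moreover, at the
point $o + s(z - o)$,
$$
  |\nabla v| \le C (|\nabla v(z)| + h), \qquad V(v) \le \max\{ V(a), V(v(z)) \}.
$$
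Here gradients are tangential, and zero at vertices. The second inequality holds because $V$ is a nondecreasing function
of $d$. Therefore
$$
  \int_F e(v) \le C h \int_{\partial F} e(v) + C h^j (h^2 + \eta).
$$
This also holds for $j \ge 3$, since $\int_0^1 s^{j - 3} ds < \infty$.

Put $I_j = h^{n - j} \int_{\Gamma_j \cap U} e(v)$. There are at most $C h^{-n}$ faces in $U$, so \eqref{BoundaryU} gives
$I_0 \le Ch$ and $I_j \le C I_{j - 1} + Ch$. Thus $\int_U e(v) = I_n \le Ch$. The map $v$ has finite energy and is
locally Lipschitz outside a finite union of simplices of dimension at most $n - 3$. Hence $v \in H^1(B_R; \R^m)$.

Step 3 (restoring the boundary condition). Fix $\zeta \in C_c^\infty(B_{6 \sqrt n})$ with $0 \le \zeta \le 1$ and
$\zeta = 1$ on $B_{5 \sqrt n}$, and put $\Phi(z) = z + 2 \sqrt n \, h \, \zeta(z) \nu(z)$. For small $h$ this is a
diffeomorphism of $B_R$ with $|\nabla \Phi - I| \le Ch$. Let $z \in \partial D \cap B_R$. If $|z| < 5 \sqrt n$, then
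$\dist(\Phi(z), D) = 2 \sqrt n \, h$, and otherwise $|\Phi(z)| > 3 \sqrt n$. In both cases $\Phi(z) \notin U$, so
$v(\Phi(z)) = u(\Phi(z)) = u(z)$.

We may thus use $\tilde u = v \circ \Phi$ in \eqref{Minimality}. By Poincar\'e's inequality
$\| \tilde u - u \|_{L^1(B_R)} \le C$, and we obtain
$$
  \int_{B_R} e(u) \le (1 + Ch) \int_{B_R} e(v) + C \eta \le \int_{B_R \setminus U} e(u) + Ch.
$$
So $\int_U e(u) \le Ch$. Together with \eqref{Rescaled} this gives $\int_{B_1} e(u) \le Ch \le \varepsilon$ for small
$h$.
\end{proof}

\section{Global Exactness}
\label{SectGlobal}

In this section $n \ge 3$. We show that the approximate multipliers are bounded in weak $L^{3/2}$ independently of the
weight, and deduce exactness by choosing the weight suitably.

\subsection{An Entropy Bound on the Measure of a Set}

For $G \in L^2(\R^n; \R^{m \times n})$ consider the positive semidefinite matrices
$$
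  \mathcal{M}_G(x, r) = r^{2 - n} \int_{B(x, r)} G^T G.
$$
The following lemma does not involve any differential equation.

\begin{lemma} \label{LemEntropy}
Let $S \subset \R^n$ be compact, $1 \le k \le n$, $0 < \rho < R$ and $\beta, \gamma > 0$. Suppose that for every
$x \in S$
\begin{enumerate}
\item $\int_{\R^n} |G(z)(z - x)|^2 |z - x|^{-n} dz \le \beta$;
\item for each $r \in [\rho, R]$, at least $k$ eigenvalues of $\mathcal{M}_G(x, r)$ are not less than $\gamma$.
\end{enumerate}
Then $|S| \le C_n (R + \diam S)^n \exp(C_n \beta / \gamma) \, (\rho / R)^k$, where $C_n$ depends only on $n$.
\end{lemma}

\begin{proof}
Assume that $|S| > 0$. Let $\xi$ be uniformly distributed on $S$, and let $\zeta$ be an independent standard Gaussian
vector. Put
$$
  Y_r = \xi + r \zeta, \qquad \Sigma_r = r^{-2} \Cov(\xi \mid Y_r).
$$
Let $p_t$ be the density of $Y_{\sqrt t}$, with entropy $H(t) = - \int p_t \log p_t$ and Fisher information
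$\mathcal{I}(t) = \int p_t |\nabla \log p_t|^2 = - \int p_t \Delta \log p_t$. Since $\partial_t p = \frac12 \Delta p$, the
classical identities of de Bruijn and McKean (see \cite{Villani}) read
$$
  H'(t) = \tfrac12 \mathcal{I}(t), \qquad \mathcal{I}'(t) = - \int p_t |\nabla^2 \log p_t|^2.
$$
The integrations by parts behind them are valid because $S$ is bounded: $p_t$ has Gaussian decay, and the derivatives of
$\log p_t$ grow at most polynomially. Differentiating the convolution that defines $p_t$ gives
$r^2 \nabla^2 \log p_{r^2}(Y_r) = \Sigma_r - I$. Hence $0 \le r^2 \mathcal{I}(r^2) \le n$, and
$$
  \frac{d}{dr} \Big( H(r^2) - \frac{r^2}{2} \mathcal{I}(r^2) \Big) = \frac1r \, \Ex |I - \Sigma_r|^2.
$$
We have $H(\rho^2) \ge \log |S|$ because $p_t \le 1/|S|$. We also have $H(R^2) \le n \log(R + \diam S) + C_n$, because
Gaussians maximize entropy for a given covariance. Let $\sigma_r$ be the sum of the $k$ smallest eigenvalues of
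$\Sigma_r$. Then $|I - \Sigma_r|^2 \ge k - 2 \sigma_r$, and integration over $[\rho, R]$ yields
\begin{equation} \label{EntropyIneq}
  \log |S| + k \log \frac{R}{\rho} \le n \log(R + \diam S) + C_n + 2 \int_\rho^R \Ex \sigma_r \frac{dr}{r}.
\end{equation}

It remains to bound the last integral. Fix $r \in [\rho, R]$, and consider the ball
$\mathcal{B} = B(Y_r, \dist(Y_r, S) + r)$, which is determined by $Y_r$. It contains $B(x, r)$ for some $x \in S$. By
condition 2, $r^{2 - n} \int_{\mathcal{B}} G^T G \ge \gamma \Pi$ for an orthogonal projection $\Pi$ of rank $k$, and
$\tr(\Pi \Sigma_r) \ge \sigma_r$. A variance does not exceed the second moment about any point, so
$$
  \gamma \sigma_r \le r^{2 - n} \int_{\mathcal{B}} \tr(G^T G \, \Sigma_r)
  \le \Ex \Big[ r^{-n} \int_{\mathcal{B}} |G(z)(z - \xi)|^2 dz \Bigm| Y_r \Big].
$$
Since $\dist(Y_r, S) \le r |\zeta|$, we have $\mathcal{B} \subset B(\xi, (1 + 2|\zeta|) r)$. Take expectations, integrate
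first in $r$, and use condition 1:
$$
  \gamma \int_\rho^R \Ex \sigma_r \frac{dr}{r}
  \le \Ex \Big[ \frac{(1 + 2 |\zeta|)^n}{n} \int_{\R^n} \frac{|G(z)(z - \xi)|^2}{|z - \xi|^n} dz \Big] \le C_n \beta.
$$
Inserting this into \eqref{EntropyIneq} proves the lemma.
\end{proof}

\begin{remark}
The estimate of $\sigma_r$ is a Gaussian version of the $L^2$ subspace approximation theorem of Naber and Valtorta
\cite{NV}. The quantity $H - t \mathcal{I}/2$ is, up to sign and normalization, Ni's version \cite{Ni} of Perelman's
entropy. Entropy and Fisher information along the heat flow are also used in \cite{DGPR}, to obtain scale invariant
bounds for measures satisfying a first order PDE.
\end{remark}

\subsection{The Distribution of Approximate Multipliers}

Let $u$ be a $w$-minimizer, and put $G = \nabla u$ in $D'$ and $G = 0$ elsewhere. Condition 1 of Lemma~\ref{LemEntropy}
is supplied by Lemma~\ref{LemMon}. Condition 2 holds with $k = 3$ at the points where $\Lambda_u$ is large, and this is
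the origin of the critical exponent.

\begin{lemma} \label{LemThree}
There is $\gamma \in (0, r_0]$ with the following property. If $0 < s \le w(1)$, $x \in \overline D$,
$\Lambda_u(x) \ge s$ and $\gamma^{-1} s^{-1/2} \le r \le \gamma$, then at least three eigenvalues of
$\mathcal{M}_G(x, r)$ are not less than $\gamma$.
\end{lemma}

\begin{proof}
Otherwise there are $\gamma_k \to 0$ and corresponding $J_k, w_k, u_k, s_k, x_k, r_k$, with the same $L$, for which the
conclusion fails. Then there are subspaces $Z_k \subset \R^n$ of dimension $n - 2$ such that
$r_k^{2 - n} \int_{B(x_k, r_k)} |\nabla u_k \, \ell|^2 \le \gamma_k$ for all unit vectors $\ell \in Z_k$.

By Lemma~\ref{LemMon} we can choose $\rho_k \in [\gamma_k^{1/n} r_k, r_k]$ at which $u_k$ satisfies
$\omega(x_k, \rho_k) \le C / \log(1/\gamma_k)$. Note that
$$
  \rho_k^2 w_k(1) \ge \rho_k^2 s_k \ge \gamma_k^{2/n - 2} \to \infty.
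$$
The maps $v_k(z) = u_k(x_k + \rho_k z)$ have bounded Dirichlet integrals on $B_1$, and for unit $\ell \in Z_k$
$$
  \int_{B_1} \big( |\nabla v_k(z) z|^2 + \rho_k^2 V_k(v_k) \big) \to 0, \qquad
  \int_{B_1} |\nabla v_k \, \ell|^2 \le \gamma_k^{2/n} \to 0.
$$
Let $\overline v_k$ be the mean of $v_k$ over $B_1$. Along a subsequence, $Z_k \to Z$, and $v_k - \overline v_k$ converges
to some $v$ weakly in $H^1$ and strongly in $L^2$. The map $v$ is invariant along $Z$ and satisfies $\nabla v(z) z = 0$.
It therefore depends only on the polar angle in the plane $Z^\perp$. Such a map has finite Dirichlet integral only if it
is constant, because $\int_0 dt/t$ diverges. Hence $v = 0$.

We can thus choose values $a_k$ of $v_k$ with $|a_k - \overline v_k|^2 + \rho_k^2 V_k(a_k) \to 0$. Then
$\int_{B_1} |v_k - a_k|^2 \to 0$. Since $V_k \ge w_k(1)$ on $\{ d \ge 2 \}$, we have $d(a_k) < 2$ for large $k$. Now
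Lemma~\ref{LemComp} gives $s_k \le \Lambda_{u_k}(x_k) \le C \rho_k^{-2}$, a contradiction.
\end{proof}

\begin{proposition} \label{PrpWeak}
For every weight $w$, every $w$-minimizer $u$ and all $0 < s \le w(1)$,
$$
  \big| \{ x \in \overline D \mid |\nabla u(x)|^2 + w(d(u(x))) \ge s \} \big| \le C s^{-3/2}.
$$
\end{proposition}

\begin{proof}
Put $\rho = \gamma^{-1} s^{-1/2}$. If $\rho \ge \gamma$, the bound by $|D|$ suffices. Otherwise apply
Lemma~\ref{LemEntropy} to the compact set $\{ \Lambda_u \ge s \}$ with $k = 3$ and $R = \gamma$. Its hypotheses hold by
Lemmas~\ref{LemMon} and \ref{LemThree}.
\end{proof}

\subsection{The Exactness Theorem}

\begin{theorem} \label{ThMain}
Let $n \ge 3$. There is $\lambda^* < \infty$, depending only on $D$, $K$, $g$ and $L$, such that
$$
  f(u) + \lambda^* \int_0^1 \mu_u(t)^{1/3} dt \ge f^* \quad \forall u \in A.
$$
In other words, the penalty function $f + \lambda \varphi_0$ is exact.
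\end{theorem}

\begin{proof}
Fix $u \in A$ and $\delta > 0$, and define
$$
  \psi(t) = \frac2t \int_{t/2}^t \mu_u(s)^{1/3} ds + \delta t^{-1/2}, \quad 0 < t \le 1.
$$
This function is continuous and decreasing, and it tends to $+\infty$ as $t \to 0$. Since $\mu_u$ is nonincreasing,
$$
  \mu_u \le \psi^3, \qquad \Psi := \int_0^1 \psi \le 2 \varphi_0(u) + 2 \delta.
$$
Let $w$ be the weight equal to $\psi^{-2}$ on $(0, 1]$, and let $V$ be its potential. If $v \in A$ satisfies
$\mu_v \le \kappa \psi^3$ on $(0, 1]$ for some $\kappa > 0$, then
\begin{equation} \label{LayerCake}
  \int_D V(v) = \int_0^4 w \chi \mu_v \, dt \le \kappa \Psi + 3 \kappa \psi(1) \le 4 \kappa \Psi.
\end{equation}

For $j \ge 0$ let $u_j$ be a $(2^j w)$-minimizer, and put $m_j = f(u_j) + 2^j \int_D V(u_j)$. Proposition~\ref{PrpWeak}
with $s = 2^j w(t)$ gives
$$
  \mu_{u_j}(t) \le C \, 2^{-3j/2} \psi(t)^3 \quad \forall t \in (0, 1].
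$$
In particular, $d(u_j) \to 0$ in measure. Since $f(u_j) \le m_j \le f^*$, property (C) shows that $m_j \to f^*$. Testing
the problem with index $j + 1$ by $u_j$, and the problem with index $0$ by $u$, we get from \eqref{LayerCake}
$$
  m_{j + 1} - m_j \le 2^j \int_D V(u_j) \le C \, 2^{-j/2} \Psi, \qquad m_0 \le f(u) + 4 \Psi.
$$
Summation yields $f^* \le f(u) + C \Psi$. Now let $\delta \to 0$.
\end{proof}

\begin{corollary} \label{CrlLp}
Let $1 \le p < \infty$, $0 < \alpha \le \min\{ 1, p/3 \}$ and $(p, \alpha) \ne (3, 1)$. Then
$f + \lambda \| d(u) \|_p^\alpha$ is exact. In particular, $f + \lambda \| d(u) \|_p$ is exact for every $p > 3$.
\end{corollary}

\begin{proof}
Chebyshev's inequality gives $\mu_u(t) \le \min\{ |D|, t^{-p} \| d(u) \|_p^p \}$. For $p \ne 3$ it follows that
$\varphi_0(u) \le C_p \| d(u) \|_p^{\min\{ 1, p/3 \}}$. The exponent may be decreased, because $\varphi_0$ is bounded. The
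case $p = 3$, $\alpha < 1$ follows from that of a slightly smaller $p$ by H\"older's inequality.
\end{proof}

The theorem also gives the convergence rate of the quadratic penalty method, that is, of the Ginzburg--Landau
approximation, for every dimension and every $K$. For the Landau--de Gennes model with $n = 3$, compare \cite{FWW}.

\begin{corollary} \label{CrlGL}
Let $W$ be a continuous function on $\R^m$ that vanishes on $K$ and satisfies $W \ge \min\{ d, 1 \}^2$. Then for all
$\epsilon > 0$
$$
  f^* - C \epsilon \le \inf_{u \in A} \Big( f(u) + \frac{1}{\epsilon^2} \int_D W(u) \Big) \le f^*.
$$
\end{corollary}

\begin{proof}
The upper bound is clear. With $s = \int_D W(u)$, Chebyshev's inequality gives $\varphi_0(u) \le 3 s^{1/3}$, and
$\epsilon^{-2} s - 3 \lambda^* s^{1/3} \ge - C \epsilon$ for all $s \ge 0$.
\end{proof}

Since $\lambda^*$ depends on $J$ only through $L$, we obtain a substitute for an error bound, as well as exactness at
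locally optimal solutions.

\begin{corollary} \label{CrlError}
The following statements hold.
\begin{enumerate}
\item For every $u \in A$ there is $v \in \Omega$ such that
$$
  E(v) + L \| v - u \|_1 \le E(u) + \lambda^* \varphi_0(u).
$$
\item If $u^*$ is a locally optimal solution of $(\mathcal{P})$ in the $L^1$ norm, then for large $\lambda$ it is a local
minimizer of $f + \lambda \varphi_0$ on $A$ in the $L^1$ norm.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first statement apply Theorem~\ref{ThMain} with $J = L \| \cdot - u \|_1$. For the second, let $u^*$ minimize $f$
over the feasible $u$ with $\| u - u^* \|_1 \le 2 \delta$. Add the term $L' (\| u - u^* \|_1 - \delta)^+$ to $J$, where
$L' \delta \ge f(u^*) - f^*$. Then $u^*$ is globally optimal for the new problem, and Theorem~\ref{ThMain} applies to it.
The added term vanishes when $\| u - u^* \|_1 \le \delta$.
\end{proof}

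\begin{remark}
An error bound of the usual kind fails even locally. Let $K$ be the unit sphere, $u^* \in \Omega$, and
$u_k = (1 + k^{-1} \psi \sin k x_1) u^*$ with a small nonzero $\psi \in C_c^\infty(D)$. These maps stay in a prescribed
$H^1$ neighbourhood of $u^*$, and $d(u_k) \to 0$ uniformly. Their $H^1$ distance to $\Omega$ does not tend to zero,
because $\| \nabla |u_k|^2 \|_1$ does not.
\end{remark}

\section{Necessary and Sufficient Conditions for Exactness}
\label{SectNec}

We first show that Theorem~\ref{ThMain} and Corollary~\ref{CrlLp} are sharp in every dimension $n \ge 3$. We then
characterize the individual problems for which the much weaker $L^1$ penalty term suffices.

\subsection{Optimality of the Lorentz Norm}

Write the points of $\R^n$ as $(y, z) \in \R^2 \times \R^{n - 2}$, and put $q(y, z) = (y, |z| - 2) \in \R^3$. Consider the
data
\begin{equation} \label{Torus}
  D = \{ |q| < 1 \}, \qquad K = S^2, \qquad g = q|_{\partial D}, \qquad J = 0.
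\end{equation}
The set $D$ is a solid torus, or a pair of balls if $n = 3$, and the map $q / |q|$ is feasible. By a rearrangement
invariant norm we mean a rearrangement invariant Banach function norm on $D$ in the sense of \cite{BS}.

\begin{theorem} \label{ThOptimal}
Let $n \ge 3$, and let $u^*$ be a globally optimal solution of $(\mathcal{P})$ with the data \eqref{Torus}.
\begin{enumerate}
\item For a rearrangement invariant norm $\| \cdot \|_X$, the function $f + \lambda \| d(u) \|_X$ is exact if and only if
$\| \cdot \|_{3,1} \le C_X \| \cdot \|_X$ for some constant $C_X$.
\item For $1 \le p < \infty$ and $\alpha > 0$, the function $f + \lambda \| d(u) \|_p^\alpha$ is exact if and only if
$\alpha \le \min\{ 1, p/3 \}$ and $(p, \alpha) \ne (3, 1)$.
\end{enumerate}
In both cases the condition is necessary even for exactness at $u^*$.
\end{theorem}

\begin{proof}
Sufficiency is contained in Theorem~\ref{ThMain} and Corollary~\ref{CrlLp}.

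Necessity. Let $\psi \in C_c^\infty(D)$, $s > 0$ and $0 \le s \psi \le 1$. Since $|u^*| = 1$, we have
$d((1 - s\psi) u^*) = s \psi$ and
\begin{equation} \label{Variation}
  E((1 - s \psi) u^*) = f^* - \int_D \Big( s \psi - \frac{s^2 \psi^2}{2} \Big) |\nabla u^*|^2
  + \frac{s^2}{2} \int_D |\nabla \psi|^2.
\end{equation}

We construct test functions concentrated near the singularities. By the boundary regularity theorem of Schoen and
Uhlenbeck \cite{SU2}, a minimizing harmonic map with smooth boundary data is continuous in a neighbourhood of
$\partial D$ in $\overline D$. Let $\overline u_\rho(x)$ be the mean of $u^*$ over $B(x, \rho)$; it is continuous in $x$.
There is thus $t \in (0, 1)$ such that $\overline u_\rho \cdot q > 0$ on $\{ |q| = t \}$ for all small $\rho$. For each
$\sigma \in S^{n - 3}$ the slice $\{ |q| \le t, \ z = |z| \sigma \}$ is a three-dimensional ball, and by Brouwer's theorem
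it contains a zero of $\overline u_\rho$.

Let $\sigma$ run over a maximal $4\rho$-separated subset of $S^{n - 3}$. Since $|z| > 1$ in $D$, we obtain
$4\rho$-separated zeros $x_i$, whose number is comparable to $\rho^{3 - n}$. As $|u^*| = 1$, Poincar\'e's inequality gives
$\int_{B(x_i, \rho)} |\nabla u^*|^2 \ge c \rho^{n - 2}$. Let $\psi_\rho$ be the sum of standard cut-off functions equal to
$1$ on $B(x_i, \rho)$ and supported in $B(x_i, 2\rho)$. Then $0 \le \psi_\rho \le 1$, and
\begin{equation} \label{TestFunc}
  |\supp \psi_\rho| \le C \rho^3, \qquad \int_D |\nabla \psi_\rho|^2 \le C \rho, \qquad
  \int_D \psi_\rho |\nabla u^*|^2 \ge c \rho.
\end{equation}

Suppose that $f + \lambda \| d(u) \|_X$ has a local minimum at $u^*$. Letting $s \to 0$ in \eqref{Variation}, we get
\begin{equation} \label{Dual}
  \int_D \psi |\nabla u^*|^2 \le \lambda \| \psi \|_X
\end{equation}
for all nonnegative $\psi \in C_c^\infty(D)$. Mollification averages translates, so it does not increase the norm of a
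compactly supported function. By Fatou's lemma and monotone convergence, \eqref{Dual} therefore holds for all measurable
$\psi \ge 0$.

Let $\Theta$ be the decreasing rearrangement of $|\nabla u^*|^2$. By \eqref{TestFunc}, $\int_0^a \Theta \ge c a^{1/3}$
for small $a$, and hence, with a smaller $c$, for all $a \le |D|$. On a finite nonatomic measure space, equality in the
Hardy--Littlewood inequality is attained by some rearrangement of $\psi$ \cite[Chapter~2, Section~2]{BS}. Applying
\eqref{Dual} to this rearrangement gives
$$
  \lambda \| \psi \|_X \ge \int_0^\infty \int_0^{|\{ \psi > \tau \}|} \Theta(a) \, da \, d\tau \ge c \| \psi \|_{3,1}.
$$
This proves the first statement. It also excludes $(p, \alpha) = (3, 1)$, since $L^3 \not\subset L^{3,1}$.

The case $\alpha > 1$ is excluded by letting $s \to 0$ in \eqref{Variation} with $\psi = \psi_\rho$. Finally, fix a small
$s > 0$ and put $u_\rho = (1 - s \psi_\rho) u^*$. By \eqref{Variation} and \eqref{TestFunc}, $u_\rho \to u^*$ in $H^1$ as
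$\rho \to 0$, while
$$
  E(u_\rho) \le f^* - c \rho, \qquad \| d(u_\rho) \|_p^p \le C \rho^3.
$$
This excludes $\alpha > p/3$.
\end{proof}

\begin{remark}
Taking $\rho$ to be a small multiple of $\epsilon$ in the last display shows that the rate in Corollary~\ref{CrlGL} is
attained for the data \eqref{Torus} and $W = d^2$.
\end{remark}

\subsection{Exactness of the $L^1$ Penalty Function}

We now allow any $n \ge 2$. As usual, $p' = p / (p - 1)$, and $n / (n - 2) = \infty$ if $n = 2$.

\begin{theorem} \label{ThL1}
Let $1 \le p < \infty$ and $p \le n / (n - 2)$. The following statements are equivalent:
\begin{enumerate}
\item $f + \lambda \| d(u) \|_1$ is exact;
\item $f + \lambda \| d(u) \|_p$ is exact;
\item $f + \lambda \| d(u) \|_p$ is exact at every globally optimal solution of $(\mathcal{P})$;
\item $\Delta u^* \in L^{p'}$ for every globally optimal solution $u^*$;
\item every globally optimal solution is continuous on $\overline D$.
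\end{enumerate}
If $n = 2$, all of them hold.
\end{theorem}

\begin{proof}
The implications $1 \Rightarrow 2 \Rightarrow 3$ are clear. Assume 3, and let $\psi \in C_c^\infty(D; \R^m)$. Since
$d(u^* + s \psi) \le |s \psi|$, the first variation gives
$$
  \Big| \int_D \nabla u^* : \nabla \psi \Big| \le L \| \psi \|_1 + \lambda \| \psi \|_p,
$$
which is 4. Taking $p = 1$ in this argument, we see that 1 implies $\Delta u^* \in L^\infty$, and hence 5.

Consider the following property of every globally optimal solution $u^*$, extended to $D'$:
\begin{equation} \label{VMO}
  \lim_{r \to 0} \, \sup_{x \in \overline D} \, \inf_{a \in K} \, r^{-n} \int_{B(x, r)} |u^* - a|^2 = 0.
\end{equation}
It follows from 5 by uniform continuity. It also holds if $u^* \in W^{1,n}$. Indeed, by Poincar\'e's inequality the mean
square oscillation of $u^*$ over $B(x, r)$ then tends to zero uniformly, and one can take for $a$ a value of $u^*$ close
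to its mean. Thus \eqref{VMO} always holds when $n = 2$. For $n \ge 3$ it follows from 4, since $p' \ge n/2 > 1$ and so
$u^* \in W^{2, n/2} \subset W^{1,n}$. It remains to prove that \eqref{VMO} implies 1.

Suppose that 1 fails. Then $m_i := \inf_A (f + i \| d(u) \|_1) < f^*$ for every $i \in \mathbb{N}$. For
$k \in \mathbb{N}$ let $u_{ik}$ be a minimizer for the weight $w_{ik}(t) = i \min\{ kt, 1 \}$. The potential of this
weight is at most $i d$, so $f(u_{ik}) \le m_i$. By (C), $d(u_{ik})$ cannot tend to zero uniformly as $k \to \infty$.
Choose $k = k(i)$ with $\max d(u_{ik}) \ge 1/k$, and write $u_i = u_{ik}$. Then $\max \Lambda_{u_i} \ge i$.

On the other hand, \eqref{Energy} gives $\int_D \min\{ d(u_i), 1 \}^2 \le C / i$. By (C), a subsequence of $u_i$ converges
in $L^2$ to a globally optimal solution $u^*$. Fix $r \le \eta$ for which the supremum in \eqref{VMO} is less than
$\eta/4$. For large $i$ in the subsequence, Lemma~\ref{LemComp} applies to $u_i$ at every $x \in \overline D$, with some
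$a \in K$. Hence $\max \Lambda_{u_i} \le C r^{-2}$, a contradiction.
\end{proof}

The equivalence of 2 and 3 is an instance of the localization principle for well-posed problems (cf.~\cite{WellPosed}).
The new part of the theorem is that conditions 4 and 5, which concern only the regularity of the solutions, are
sufficient.

The assumption of positive reach cannot be omitted from Theorem~\ref{ThMain} or Theorem~\ref{ThL1}.

\begin{example}
Let $K = \{ (t, |t|) \mid t \in \R \}$, $D = B_1$, $g(x) = (x_1^3, |x_1|^3)$ and $J = 0$. The solution of $(\mathcal{P})$
is the continuous map $(v, |v|)$, where $v$ is the harmonic extension of $x_1^3$. The distribution $\Delta |v|$ is a
nonzero measure concentrated on $\{ x_1 = 0 \}$. By the first variation argument above, $f + \lambda \| d(u) \|_p$ is
not exact for any finite $p$. Since $\varphi_0(u) \le C \| d(u) \|_4$, neither is $f + \lambda \varphi_0$.
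\end{example}

\begin{remark}
For $n = 2$ and $n = 3$ our results decide the exactness of $f + \lambda \| d(u) \|_p$ for every $p$ and every problem
$(\mathcal{P})$. For $n \ge 4$ and $n/(n - 2) < p \le 3$, exactness holds when all globally optimal solutions are
continuous and fails for the data \eqref{Torus}, but we have not characterized the individual problems for which it
holds. Our proof gives no practical value of $\lambda^*$, and it says nothing about infeasible stationary points of the
penalty function.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BS} C.~Bennett and R.~Sharpley. \textit{Interpolation of Operators}. Academic Press, Boston, 1988.

\bibitem{Burke} J.~V.~Burke. An exact penalization viewpoint of constrained optimization. \textit{SIAM J. Control
Optim.}, 29:968--998, 1991.

\bibitem{Caffarelli} L.~A.~Caffarelli. The regularity of free boundaries in higher dimensions. \textit{Acta Math.},
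139:155--184, 1977.

\bibitem{ChenStruwe} Y.~Chen and M.~Struwe. Existence and partial regularity results for the heat flow for harmonic
maps. \textit{Math. Z.}, 201:83--103, 1989.

\bibitem{CLR} A.~Contreras, X.~Lamy and R.~Rodiac. On the convergence of minimizers of singular perturbation
functionals. arXiv:1607.07282.

\bibitem{DGPR} G.~De Philippis, L.~Gennaioli, A.~Pigati and F.~Rindler. Scale-invariant bounds on thin sets for
measures satisfying a first-order PDE and the anisotropic Michael--Simon inequality. arXiv:2609.34573.

\bibitem{Unifying} M.~V.~Dolgopolik. A unifying theory of exactness of linear penalty functions. \textit{Optimization},
65:1167--1202, 2016. arXiv:1802.00404.

\bibitem{OCP2} M.~V.~Dolgopolik. Exact penalty functions for optimal control problems II: Exact penalisation of
terminal and pointwise state constraints. arXiv:1909.09886.

\bibitem{WellPosed} M.~V.~Dolgopolik. Exact penalty functions and global saddle points of augmented Lagrangians for
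well-posed constrained optimization problems. arXiv:2508.16462.

\bibitem{Eremin} I.~I.~Eremin. The penalty method in convex programming. \textit{Soviet Math. Dokl.}, 8:459--462, 1967.

\bibitem{Federer} H.~Federer. Curvature measures. \textit{Trans. Amer. Math. Soc.}, 93:418--491, 1959.

\bibitem{FWW} H.~Fu, H.~Wang and W.~Wang. Improved convergence of Landau--de Gennes minimizers in the vanishing
elasticity limit. arXiv:2507.14955.

\bibitem{GT} D.~Gilbarg and N.~S.~Trudinger. \textit{Elliptic Partial Differential Equations of Second Order}.
Springer, Berlin, 2001.

\bibitem{Luckhaus} S.~Luckhaus. Partial H\"older continuity for minima of certain energies among maps into a Riemannian
manifold. \textit{Indiana Univ. Math. J.}, 37:349--367, 1988.

\bibitem{NV} A.~Naber and D.~Valtorta. Rectifiable-Reifenberg and the regularity of stationary and minimizing harmonic
maps. \textit{Ann. of Math.}, 185:131--227, 2017.

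\bibitem{Ni} L.~Ni. The entropy formula for linear heat equation. \textit{J. Geom. Anal.}, 14:87--100, 2004.

\bibitem{Schoen} R.~Schoen. Analytic aspects of the harmonic map problem. In \textit{Seminar on Nonlinear Partial
Differential Equations}, pages 321--358. Springer, New York, 1984.

\bibitem{SU1} R.~Schoen and K.~Uhlenbeck. A regularity theory for harmonic maps. \textit{J. Differential Geom.},
17:307--335, 1982.

\bibitem{SU2} R.~Schoen and K.~Uhlenbeck. Boundary regularity and the Dirichlet problem for harmonic maps.
\textit{J. Differential Geom.}, 18:253--268, 1983.

\bibitem{Tran} G.~Tran, H.~Schaeffer, W.~M.~Feldman and S.~J.~Osher. An $L^1$ penalty method for general obstacle
problems. \textit{SIAM J. Appl. Math.}, 75:1424--1444, 2015.

\bibitem{Villani} C.~Villani. A short proof of the ``concavity of entropy power''. \textit{IEEE Trans. Inform. Theory},
46:1695--1696, 2000.

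\bibitem{Zangwill} W.~I.~Zangwill. Non-linear programming via penalty functions. \textit{Management Sci.},
13:344--358, 1967.

\bibitem{Zaslavski} A.~J.~Zaslavski. \textit{Optimization on Metric and Normed Spaces}. Springer, New York, 2010.

\end{thebibliography}

\end{document}
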